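\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathsf{a}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\OV}{\mathsf{V}}
\newcommand{\OW}{\mathsf{W}}
\newcommand{\OR}{\mathsf{R}}
\newcommand{\VT}{\mathbf{T}}
\newcommand{\pair}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\nb}[1]{\|#1\|_{\sim}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

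\title{A Short Proof of the Condition Number Bound for\\
Block Calder\'on Preconditioning at Type A Multi-Screens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cools and Urz\'ua-Torres gave the condition number bound $C(1+|\log h|)^2$ for
their block diagonal Calder\'on preconditioner for Helmholtz problems at type~A
multi-screens. We give a short proof under their hypotheses: a mesh condition,
discrete inf-sup stability of the integral operators, and a uniformly bounded
projection that preserves single traces. Here $h$ is the smallest element size
along the boundary of the multi-screen. For the Dirichlet problem we take dual
functions that vanish on this boundary, as conformity requires. The logarithm
enters through one estimate on a simple screen, which we prove by elementary
means.

The quantity estimated in the original proof is a ratio of singular values. For
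wave numbers with non-negative real and imaginary parts, we also obtain the bound
for the non-zero eigenvalues.
\end{abstract}

\section{Introduction}

A multi-screen $\Gamma\subset\R^3$ is an obstacle made of thin sheets, several of
which may meet along a junction line. An acoustic field scattered by it solves
\[
-\Delta U-\kappa^2U=0\ \text{ in }\R^3\setminus\Gamma,\qquad
U=g_D\quad\text{or}\quad\partial_{\mathbf n}U=f_N\quad\text{on }\Gamma,
\]
together with a radiation condition. Throughout, $\Re\kappa\ge0$. Claeys and
Hiptmair \cite{CH} turned these Dirichlet and Neumann problems into first-kind
integral equations on quotients of multi-valued trace spaces. The quotient-space
boundary element method \cite{CGHU} discretizes the multi-valued traces, and its
Galerkin matrices are singular and ill-conditioned.

Cools and Urz\'ua-Torres \cite{CU} precondition these matrices by applying the
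operator of opposite order \cite{SW,CN,Hip} separately on each side of $\Gamma$.
Their main result \cite[Theorems~1 and~2]{CU} bounds the resulting condition
number by $C(1+|\log h|)^2$. Their proof measures the preconditioner in the
multi-trace norm. It therefore needs inverse inequalities in both multi-trace
spaces and stability of the discrete pairing between them. It also imports two
results on simple screens: Heuer's logarithmic inverse inequalities and the
$H^{1/2}$-stability of dual-mesh projections \cite[Lemmas~5 and~6]{CU}.

Our proof uses none of these results. We measure the preconditioner in the natural
norm of its blocks, the product of the $\Ht^{\pm1/2}$-norms of the sides. This norm
dominates the multi-trace norm, and \emph{the reverse comparison is never needed}.
The lower bound for the preconditioned operator then uses only the continuity of
the duality pairing. The upper bound reduces to one estimate on one side,
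Lemma~\ref{lem:Q}, which serves for both boundary conditions. We derive it from a
one-dimensional Hardy inequality.

We keep the hypotheses of \cite{CU}: a mesh condition, discrete inf-sup conditions
for the integral operators, and a bounded projection that preserves single traces.
Three points in the statement have to be made precise. First, on graded meshes $h$
is the smallest element size at the boundary (Remark~\ref{rem:h}). Second, the dual
functions for the Dirichlet problem vanish on the boundary
(Remark~\ref{rem:bc}). Third, the argument in \cite{CU} estimates singular values,
and we prove that estimate for every $\kappa$ for which the hypotheses hold. We
also bound the non-zero eigenvalues when $\Im\kappa\ge0$. This takes an additional
lemma, which is used for nothing else.

Several ideas come from earlier work. On a simple screen, the logarithmic loss is
known to arise because $\Ht^{1/2}$ and $\Ht^{-1/2}$ are not dual to each other; see
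\cite{MS}, and \cite{HJM} for related inverse estimates. Averseng, Claeys and
Hiptmair, who analyse a different preconditioner for the Laplace equation, name
this as the source of the logarithm in \cite{CU} as well
\cite[Remark~2.4]{ACH}. The projection in Lemma~\ref{lem:Q} and the way the mesh
condition is used are due to Steinbach \cite{Ste}. The cut-off argument is modelled
on the face estimates of substructuring theory \cite[Chapter~4]{TW}, and the
localization of the $H^{1/2}$-norm is in the spirit of \cite{Fae}. The projection
hypothesis is used in the same way as in \cite{CU}.

Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:main} proves the two
theorems, and Appendix~\ref{app} contains the estimates on a simple screen.

\section{Quotient-Space Setting}\label{sec:setting}

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the geometry and on
the uniform constants in our hypotheses on meshes and projections. We write
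$A\simeq B$ if also $B\lesssim A$.

\subsection{Geometry}

\begin{assumption}\label{ass:geo}
The compact set $\Gamma$ is a multi-screen in the sense of \cite{CH}. That is,
there are finitely many disjoint Lipschitz open sets $\Omega_l$ with compact
boundaries $\Sigma_l$ such that
\[
\R^3=\bigcup_l\overline{\Omega_l},\qquad \Gamma\subset\bigcup_l\Sigma_l,\qquad
\Gamma\cap\Sigma_l=\overline{S_l},
\]
where $S_l$ is an open subset of $\Sigma_l$ with Lipschitz boundary. We call the
$S_l$ the \emph{sides} of $\Gamma$. They are piecewise smooth simple screens; in
particular, $\R^3\setminus\overline{S_l}$ is connected.
\end{assumption}

This covers the type~A multi-screens of \cite{CU}. The model case consists of three
sheets joined along a common edge, and each side is then the union of two adjacent
sheets. For type~A one has $\partial S_l\subset\partial\Gamma$, which is why the
sides can be discretized independently.

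\subsection{Trace Spaces}

Following \cite{CH}, the \emph{multi-trace spaces} are
\[
\HH^{1/2}:=H^1(\R^3\setminus\Gamma)/H^1_{0,\Gamma},\qquad
\HH^{-1/2}:=\mathbf H(\operatorname{div},\R^3\setminus\Gamma)/
\mathbf H_{0,\Gamma}(\operatorname{div}),
\]
where the subscript $0,\Gamma$ denotes the closure of the smooth functions or
fields with compact support in $\R^3\setminus\Gamma$. The \emph{single-trace
spaces} are the closed subspaces represented by $H^1(\R^3)$ and
$\mathbf H(\operatorname{div},\R^3)$. Factoring them out gives the \emph{jump
spaces}. If $U$ and $\bp$ represent $v\in\HH^{1/2}$ and $\mu\in\HH^{-1/2}$, we set
\[
\pair{v}{\mu}=\pair{\mu}{v}:=\int_{\R^3\setminus\Gamma}
\bp\cdot\nabla U+U\operatorname{div}\bp .
\]
By the Cauchy--Schwarz inequality,
$|\pair{v}{\mu}|\le\|v\|_{\HH^{1/2}}\|\mu\|_{\HH^{-1/2}}$.

On a closed surface $\Sigma=\Sigma_l$ we use the norm
\[
\|w\|_{H^{1/2}(\Sigma)}^2:=\|w\|_{L^2(\Sigma)}^2+|w|_\Sigma^2,\qquad
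|w|_\omega^2:=\int_\omega\int_\omega
\frac{|w(\bx)-w(\by)|^2}{|\bx-\by|^3}\,d\by\,d\bx,
\]
and the dual norm on $H^{-1/2}(\Sigma)$. The space $\Ht^{\pm1/2}(S_l)$ consists of
the elements of $H^{\pm1/2}(\Sigma_l)$ supported in $\overline{S_l}$. For
$v=(v_l)_l\in\prod_l\Ht^{\pm1/2}(S_l)$ we define the \emph{block norm}
\[
\nb{v}^2:=\sum_l\|v_l\|_{H^{\pm1/2}(\Sigma_l)}^2 .
\]
The sign is determined by the space to which $v$ belongs.

\begin{lemma}\label{lem:embed}
Tuples $v\in\prod_l\Ht^{1/2}(S_l)$ and $\mu\in\prod_l\Ht^{-1/2}(S_l)$ define
multi-traces, and
\[
\|v\|_{\HH^{1/2}}\lesssim\nb{v},\qquad
\|\mu\|_{\HH^{-1/2}}\lesssim\nb{\mu},\qquad
\pair{v}{\mu}=\sum_l\langle v_l,\mu_l\rangle_{\Sigma_l}.
\]
\end{lemma}

\begin{proof}
The trace on $H^1(\Omega_l)$ and the outward normal trace on
$\mathbf H(\operatorname{div},\Omega_l)$ have bounded right inverses. Use them to
define $U$ and $\bp$ on each $\Omega_l$, with traces $v_l$ and $\mu_l$. These traces
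are supported in $\Gamma$, so integration by parts against a test function supported
in $\R^3\setminus\Gamma$ produces no boundary terms. Hence
$U\in H^1(\R^3\setminus\Gamma)$ and
$\bp\in\mathbf H(\operatorname{div},\R^3\setminus\Gamma)$, which gives the two
bounds. Their classes do not depend on the liftings, because a lifting of zero is a
limit of test functions in $\Omega_l$. The identity is Green's formula on each
$\Omega_l$.
\end{proof}

\subsection{Weakly Singular and Hypersingular Operators}

Let $\OV_\kappa$ and $\OW_\kappa$ be the weakly singular and hypersingular operators
on $\Gamma$ for the fundamental solution $e^{i\kappa|\bx|}/(4\pi|\bx|)$. Let
$\OV_{\kappa,l}$ and $\OW_{\kappa,l}$ be the classical ones on $S_l$. We treat both
boundary conditions with one notation:
\[
\begin{array}{l|cccc}
 & \XX & \YY & \ba(u,v) & \bb(y,y')\\[2pt]\hline
\text{Neumann}\rule{0pt}{13pt} & \HH^{1/2} & \HH^{-1/2} & \pair{\OW_\kappa u}{v} &
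 \sum_l\langle\OV_{\kappa,l}\,y_l,y_l'\rangle_{S_l}\\[3pt]
\text{Dirichlet} & \HH^{-1/2} & \HH^{1/2} & \pair{\OV_\kappa u}{v} &
 \sum_l\langle\OW_{\kappa,l}\,y_l,y_l'\rangle_{S_l}
\end{array}
\]
All forms are bilinear. We write $\|\cdot\|$ for the norm of $\XX$, $X\subset\XX$
for the single-trace space, and $d(u):=\dist(u,X)$ for the jump norm. The form $\ba$
is bounded on the jump space \cite[Section~8]{CH}, and $\bb$ is bounded in the block
norm \cite[Chapter~3]{SS}:
\begin{equation}\label{eq:cont}
|\ba(u,v)|\le\|\ba\|\,d(u)\,d(v),\qquad
|\bb(y,y')|\le\|\bb\|\,\nb{y}\nb{y'} .
\end{equation}

\section{Block Calder\'on Preconditioning}\label{sec:main}

The primal space $\XX_h\subset\XX$ and the dual space $\YY_h\subset\YY$ will be
products of boundary element spaces on the sides, embedded by
Lemma~\ref{lem:embed}. Put $X_h:=\XX_h\cap X$ and $d_h(u):=\dist(u,X_h)$. That lemma
gives
\begin{equation}\label{eq:chain}
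d(v)\le d_h(v)\le\|v\|\lesssim\nb{v},\qquad
|\pair{v}{y}|\lesssim\|v\|\,\nb{y}\qquad(v\in\XX_h,\ y\in\YY_h).
\end{equation}
Let $\alpha_\ba$ and $\alpha_\bb$ be the discrete inf-sup constants, that is, the
largest numbers such that
\begin{equation}\label{eq:infsup}
\alpha_\ba\,d(u)\le\sup_{v\in\XX_h\setminus X_h}\frac{|\ba(u,v)|}{d(v)},\qquad
\alpha_\bb\nb{y}\le\sup_{y'\in\YY_h\setminus\{0\}}\frac{|\bb(y,y')|}{\nb{y'}}
\end{equation}
for all $u\in\XX_h$ and $y\in\YY_h$. As in \cite{CU}, we display the inf-sup
constants in the final bounds. Both forms satisfy G\aa rding inequalities in these
norms (\cite[Proposition~8.8]{CH}, \cite[Chapter~3]{SS}). So if the continuous
problems are uniquely solvable and the discrete spaces are asymptotically dense,
then $\alpha_\ba$ and $\alpha_\bb$ are bounded away from zero on all sufficiently
fine meshes \cite[Section~4.2]{SS}.

\subsection{Preconditioning the Hypersingular Operator}

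\subsubsection{Discrete spaces}

Consider a triangulation of a side $S$. For each vertex $k$ not on $\partial S$, let
$\varphi_k$ be its hat function and $\psi_k$ the indicator function of its
barycentric dual cell. Let $\omega_k$ be the union of the triangles containing the
vertex. We set
\[
\mathcal S^1(S):=\operatorname{span}\{\varphi_k\}\subset\Ht^{1/2}(S),\qquad
\mathcal S^0(S):=\operatorname{span}\{\psi_k\}\subset\Ht^{-1/2}(S).
\]
For the Neumann problem, $\XX_h:=\prod_l\mathcal S^1(S_l)$ and
$\YY_h:=\prod_l\mathcal S^0(S_l)$.

\begin{assumption}\label{ass:mesh}
The meshes of the sides come from a conforming triangulation of $\Gamma$, and they
are uniformly shape-regular and locally quasi-uniform. On each side $S$ there are
numbers $h_k\simeq\operatorname{diam}\omega_k$ such that, for all real $e_k$,
\begin{equation}\label{eq:mesh}
\sum_kh_ke_k^2\lesssim
\int_S\Big(\sum_ke_k\varphi_k\Big)\Big(\sum_kh_k^{-1}e_k\psi_k\Big).
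\end{equation}
\end{assumption}

Inequality \eqref{eq:mesh} is Steinbach's condition on local Gram matrices
\cite[Assumption~2.1]{Ste} for the Sobolev index $1/2$, summed over the elements.
His condition is the one imposed in \cite[Assumption~2]{CU}. On a flat triangle
$\tau$, the Gram matrix has diagonal entries $22|\tau|/108$ and off-diagonal entries
$7|\tau|/108$. It is positive definite, so on quasi-uniform meshes of flat triangles
\eqref{eq:mesh} holds with all $h_k$ equal.

Let $0<h\le1$ be a lower bound for the diameters of the triangles that touch the
boundary of their side, and put
\[
L:=1+|\log h| .
\]

\begin{remark}\label{rem:h}
On quasi-uniform and algebraically graded meshes, using the largest element size
instead changes $L$ only by a bounded factor. For stronger grading the boundary
elements must enter, also in the inverse inequalities used in \cite{CU}. Indeed,
suppose that all triangles at $\partial S$ have size comparable to $h$. Then
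$\sum_k\varphi_k$ is bounded in $H^{1/2}(S)$, while its squared
$\Ht^{1/2}(S)$-norm grows like $|\log h|$, whatever the interior mesh.
\end{remark}

\subsubsection{The block preconditioner}

Let $\mathbf A$ and $\mathbf B$ be the Galerkin matrices of $\ba$ on $\XX_h$ and of
$\bb$ on $\YY_h$. Thus $\mathbf B$ has one diagonal block for each side. Let
$\mathbf M$ be the matrix of the pairing, with rows indexed by the basis of $\YY_h$.
The preconditioned matrix of \cite{CU} is
\[
\VT:=\mathbf M^{-1}\mathbf B\,\mathbf M^{-T}\mathbf A .
\]
We regard it as an operator on $\XX_h$. Then $z=\VT u$ is found by solving, first
for $y\in\YY_h$ and then for $z\in\XX_h$,
\begin{equation}\label{eq:T}
\pair{v}{y}=\ba(u,v)\quad\forall v\in\XX_h,\qquad
\pair{z}{y'}=\bb(y,y')\quad\forall y'\in\YY_h .
\end{equation}
Each of these two solves costs one factor $L$.

\begin{proposition}\label{prop:pair}
Under Assumptions~\ref{ass:geo} and~\ref{ass:mesh}, the matrix $\mathbf M$ is
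invertible, and for all $y\in\YY_h$ and $z\in\XX_h$,
\[
\nb{y}\lesssim L\sup_{v\in\XX_h\setminus\{0\}}\frac{|\pair{v}{y}|}{\nb{v}},\qquad
\nb{z}\lesssim L\sup_{y'\in\YY_h\setminus\{0\}}\frac{|\pair{z}{y'}|}{\nb{y'}} .
\]
\end{proposition}

\begin{proof}
Let $\mu\in\prod_l\mathcal S^0(S_l)$. Choose a unit vector
$w\in\prod_lH^{1/2}(\Sigma_l)$ with
$\sum_l\langle w_l,\mu_l\rangle_{\Sigma_l}=\nb{\mu}$. Lemma~\ref{lem:Q}, applied on
each side, gives $v\in\prod_l\mathcal S^1(S_l)$ with $\pair{v}{\mu}=\nb{\mu}$ and
$\nb{v}\lesssim L$. The two product spaces have the same dimension. Hence the pairing
maps the first isomorphically onto the dual of the second, with an inverse of norm
$\lesssim L$. The transposed map has an inverse of the same norm. These are the two
inequalities.
\end{proof}

\subsubsection{Condition number estimates}

Since $\VT$ vanishes on $X_h$, condition numbers are taken modulo $X_h$. The quantity
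estimated in \cite[Appendix~A.3]{CU}, and called the spectral condition number there,
is the ratio of singular values
\[
\kappa_{sv}(\VT):=
\sup_{u\in\XX_h\setminus X_h}\frac{\|\VT u\|}{d_h(u)}\Bigg/
\inf_{u\in\XX_h\setminus X_h}\frac{\|\VT u\|}{d_h(u)} .
\]
We write $\kappa_{sp}(\VT):=\max|\lambda|/\min|\lambda|$, where $\lambda$ runs
through the eigenvalues of the map induced by $\VT$ on $\XX_h/X_h$. When this map is
invertible, they are exactly the non-zero eigenvalues of $\VT$.

\begin{theorem}\label{thm:W}
Consider the Neumann problem under Assumptions~\ref{ass:geo} and~\ref{ass:mesh},
with $\alpha_\ba>0$. Suppose that there are uniformly bounded projections $\OR_h$ of
$\XX$ onto $\XX_h$ with $\OR_h(X)\subset X_h$.
\begin{itemize}
\item[(i)] If $\alpha_\bb>0$, then
\[
\kappa_{sv}(\VT)\lesssim(1+|\log h|)^2\,
\frac{\|\ba\|\,\|\bb\|}{\alpha_\ba\,\alpha_\bb}.
\]
\item[(ii)] If $\Im\kappa\ge0$, then $\alpha_\bb\ge\gamma$, where $\gamma>0$ is the
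mesh-independent constant of Lemma~\ref{lem:coer}. Moreover, $\VT$ is invertible on
$\XX_h/X_h$, and
\[
\kappa_{sp}(\VT)\lesssim(1+|\log h|)^2\,
\frac{\|\ba\|\,\|\bb\|}{\alpha_\ba\,\gamma}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For $v\in\XX_h$ and $x\in X$ we have $d_h(v)\le\|v-\OR_hx\|=\|\OR_h(v-x)\|$.
Therefore
\begin{equation}\label{eq:R}
d_h(v)\lesssim d(v)\qquad(v\in\XX_h).
\end{equation}
Fix $u\in\XX_h$, and let $y$ and $z=\VT u$ be given by \eqref{eq:T}.

\emph{Upper bound.} We apply Proposition~\ref{prop:pair} to $z$ and then to $y$. With
\eqref{eq:cont} and \eqref{eq:chain}, this gives
\begin{equation}\label{eq:upper}
\|z\|\lesssim\nb{z}\lesssim L\,\|\bb\|\,\nb{y}
\lesssim L^2\,\|\ba\|\,\|\bb\|\,d_h(u).
\end{equation}

\emph{Lower bound.} Since $\ba(u,\cdot)$ vanishes on $X_h$, so does
$\pair{\cdot}{y}$. By \eqref{eq:chain} and \eqref{eq:R}, all $v\in\XX_h$ and
$y'\in\YY_h$ satisfy
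\[
|\ba(u,v)|=|\pair{v}{y}|\lesssim d_h(v)\nb{y}\lesssim d(v)\nb{y},\qquad
|\bb(y,y')|=|\pair{z}{y'}|\lesssim\|z\|\,\nb{y'} .
\]
Now \eqref{eq:infsup} and \eqref{eq:R} yield
\begin{equation}\label{eq:lower}
\alpha_\ba\,d_h(u)\lesssim\nb{y},\qquad \alpha_\bb\nb{y}\lesssim\|z\| .
\end{equation}
Together with \eqref{eq:upper}, this proves (i).

\emph{Eigenvalues.} Let $\Im\kappa\ge0$. The spaces $\YY_h$ and $X_h$ are closed
under complex conjugation. Hence Lemma~\ref{lem:coer} gives $\alpha_\bb\ge\gamma$,
and $\pair{\cdot}{\bar y}$ vanishes on $X_h$. It follows that
\[
\gamma\nb{y}^2\le|\bb(y,\bar y)|=|\pair{z}{\bar y}|\lesssim d_h(z)\nb{y}.
\]
With \eqref{eq:upper} and the first inequality in \eqref{eq:lower}, we obtain
\[
\alpha_\ba\gamma\,d_h(u)\lesssim d_h(\VT u)\lesssim L^2\,\|\ba\|\,\|\bb\|\,d_h(u).
\]
If $u$ represents an eigenvector in $\XX_h/X_h$ with eigenvalue $\lambda$, then
$d_h(\VT u)=|\lambda|\,d_h(u)$. This proves (ii).
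\end{proof}

\begin{remark}
Part (ii) needs its own argument, because the non-zero singular values of a singular
matrix do not bound its non-zero eigenvalues from below. An example is
$\left(\begin{smallmatrix}\varepsilon&1\\1&0\end{smallmatrix}\right)
\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$ with $\varepsilon$ small.
We make no claim about eigenvalues when $\Im\kappa<0$.
\end{remark}

\subsection{Preconditioning the Weakly Singular Operator}

For the Dirichlet problem, $k$ runs through the triangles $\tau_k$ of a side $S$.
Now $\psi_k$ is the indicator function of $\tau_k$, and $\omega_k$ is the union of
the triangles of $S$ that touch $\tau_k$. For $\varphi_k$ we take the
Buffa--Christiansen function \cite{BC} with zero boundary values. It is continuous
and piecewise linear on the barycentric refinement. At a node
$p\in\overline{\tau_k}\setminus\partial S$ of the refinement it equals $1/n(p)$,
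where $n(p)$ is the number of closed triangles $\overline{\tau_j}$ containing $p$. It
vanishes at all other nodes.

We define $\mathcal S^0(S)$ and $\mathcal S^1(S)$ from these bases and set
$\XX_h:=\prod_l\mathcal S^0(S_l)$ and $\YY_h:=\prod_l\mathcal S^1(S_l)$. The matrix
$\VT$ is formed as before, and Assumption~\ref{ass:mesh} now refers to these bases.

Inequality \eqref{eq:mesh} again holds on all quasi-uniform meshes of flat triangles.
Indeed, the mean of $v=\sum_je_j\varphi_j$ over $\tau_k$ is
$\frac13e_k+\frac19\sum_pv(p)$, where $p$ runs through the vertices and edge
midpoints of $\tau_k$. Multiplying by $e_k$ and summing gives
\[
\sum_k\frac{e_k}{|\tau_k|}\int_{\tau_k}v=\frac13\sum_ke_k^2+\frac19\sum_pn(p)\,v(p)^2,
\]
with $p$ running through all vertices and edge midpoints. So one can take
$h_k=|\tau_k|/h_{\max}$, where $h_{\max}$ is the largest element diameter.

\begin{theorem}\label{thm:V}
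Consider the Dirichlet problem with the above dual functions, which vanish on the
boundaries of the sides. Let Assumptions~\ref{ass:geo} and~\ref{ass:mesh} hold, and
let $\alpha_\ba>0$. Suppose that there are uniformly bounded projections $\OR_h$ of
$\XX$ onto $\XX_h$ with $\OR_h(X)\subset X_h$. Then statements \textup{(i)} and
\textup{(ii)} of Theorem~\ref{thm:W} hold.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:Q} covers both pairs of bases, and Lemma~\ref{lem:coer} covers both
forms $\bb$. Proposition~\ref{prop:pair} is symmetric in $\XX_h$ and $\YY_h$. The
proof of Theorem~\ref{thm:W} therefore applies without change.
\end{proof}

\begin{remark}\label{rem:bc}
Zero boundary values are needed for $\varphi_k$ to lie in $\Ht^{1/2}(S_l)$, the
domain of $\OW_{\kappa,l}$. They are also a hypothesis of \cite[Lemma~7]{CU}, on
which \cite[Theorem~2]{CU} rests. The implementation described in
\cite[Section~4]{CU} uses dual functions with non-zero boundary values instead, and
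Theorem~\ref{thm:V} does not cover that variant. If its blocks are defined by the
usual surface-curl formula, the bound is in fact false for $\kappa=0$. The Galerkin
solution $u\notin X_h$ of $\OV_0u=1$ then gives $y=(1,\dots,1)$ in \eqref{eq:T}, so
$\VT u=0$.
\end{remark}

\section{Conclusions}

Under the hypotheses of Theorems~\ref{thm:W} and~\ref{thm:V}, the factor
$(1+|\log h|)^2$ is the cost of two Gram matrix solves in the block norm. Both take
place on simple screens, and only the elements at their boundaries contribute to the
logarithm. Like \cite{CU}, we have assumed the existence of the projections $\OR_h$,
and we have used it only through \eqref{eq:R}. Jump-preserving projections onto
piecewise polynomial Dirichlet multi-traces are constructed in \cite{Ave}.

\appendix
\section{Auxiliary Lemmas}\label{app}

In the first two subsections we fix one side $S\subset\Sigma$.

\subsection{Two inequalities in $H^{1/2}$}

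\begin{lemma}\label{lem:hardy}
For $0<h\le1$ and $w\in H^{1/2}(\Sigma)$,
\[
\int_S\frac{|w|^2}{h+\dist(\cdot,\partial S)}\lesssim L^2\,\|w\|_{H^{1/2}(\Sigma)}^2 .
\]
\end{lemma}

\begin{proof}
Let $f\in H^{1/2}(\R)$ have norm one, and let $t\ge h$. Split $f=f_1+f_2$ into the
frequencies $|\xi|\le1/t$ and $|\xi|>1/t$. By the Cauchy--Schwarz inequality and
Plancherel's theorem,
\[
\|f_1\|_{L^\infty}^2\lesssim\int_{|\xi|\le1/t}\frac{d\xi}{1+|\xi|}\lesssim L,
\qquad \|f_2\|_{L^2}^2\lesssim t .
\]
Hence $t^{-1}\int_0^t|f|^2\lesssim L$. Summing over the $O(L)$ values
$t=2^jh\in[h,2)$ gives
\[
\int_0^1\frac{|f(s)|^2}{h+s}\,ds\le\sum_t\frac2t\int_0^t|f|^2\lesssim L^2 .
\]
Away from $\partial S$ the weight in the lemma is bounded. Near $\partial S$, use a
fixed Lipschitz partition of unity and bi-Lipschitz charts that straighten
$\partial S$. This reduces the claim to functions $F\in H^{1/2}(\R^2)$ and the weight
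$1/(h+s)$ on the strip $\{(r,s):0<s<1\}$. Apply the last display to $F(r,\cdot)$ and
integrate in $r$, using
$\int\|F(r,\cdot)\|_{H^{1/2}(\R)}^2\,dr\lesssim\|F\|_{H^{1/2}(\R^2)}^2$.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $\rho$ be a $1$-Lipschitz function on $\Sigma$ with $0<\rho\lesssim1$. Let
$\eta:\Sigma\to[0,1]$ be Lipschitz, vanish outside $\omega\subset\Sigma$, and satisfy
$|\nabla\eta|\lesssim1/\rho$. Then, for $w\in H^{1/2}(\Sigma)$,
\[
\|\eta w\|_{H^{1/2}(\Sigma)}^2\lesssim|w|_\omega^2+\int_\omega\frac{|w|^2}{\rho}.
\]
\end{lemma}

\begin{proof}
Within distance $\rho(\bx)/2$ of $\bx$ we have $|\nabla\eta|\lesssim1/\rho(\bx)$.
Since $\Sigma$ is a Lipschitz surface, it follows that
$|\eta(\bx)-\eta(\by)|\lesssim\min\{1,|\bx-\by|/\rho(\bx)\}$ for all $\by\in\Sigma$,
and therefore
\[
\int_\Sigma\frac{|\eta(\bx)-\eta(\by)|^2}{|\bx-\by|^3}\,d\by\lesssim\frac1{\rho(\bx)} .
\]
In the double integral defining $|\eta w|_\Sigma^2$, it suffices by symmetry to
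consider $\bx\in\omega$. Write
\[
(\eta w)(\bx)-(\eta w)(\by)
=\eta(\by)\big(w(\bx)-w(\by)\big)+\big(\eta(\bx)-\eta(\by)\big)w(\bx).
\]
The first term contributes at most $|w|_\omega^2$. The contribution of the second
term, and also $\|\eta w\|_{L^2(\Sigma)}^2$, is $\lesssim\int_\omega|w|^2/\rho$.
\end{proof}

\subsection{The dual-mesh projection}

Let $\mathsf h$ be the function on $S$ whose value on each triangle is its diameter.
Under Assumption~\ref{ass:mesh}, both pairs of bases in Section~\ref{sec:main} have
the following properties, directly from their definitions.
\begin{itemize}
\item The patches $\omega_k$ have bounded overlap, $|\omega_k|\simeq h_k^2$, and
$\mathsf h\simeq h_k$ on $\omega_k$.
\item The $\psi_k$ are indicator functions of disjoint cells, the $k$-th of which
lies in $\omega_k$.
\item Extended by zero, $\varphi_k$ is non-negative and Lipschitz on $\Sigma$,
vanishes outside $\omega_k$, and satisfies $|\nabla\varphi_k|\lesssim1/h_k$.
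\item The sum $\chi:=\sum_k\varphi_k$ is at most $1$, and equals $1$ on every
triangle that does not touch $\partial S$.
\end{itemize}

\begin{lemma}\label{lem:Q}
Let Assumption~\ref{ass:mesh} hold for either pair of bases. For every
$w\in H^{1/2}(\Sigma)$ there is a unique $Qw\in\mathcal S^1(S)$ with
$\int_S(w-Qw)\psi_k=0$ for all $k$. Its extension by zero satisfies
\[
\|Qw\|_{H^{1/2}(\Sigma)}\lesssim L\,\|w\|_{H^{1/2}(\Sigma)} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mesh}, the Gram matrix of the two bases is injective. Hence
$Qw=\sum_kc_k\varphi_k$ is well defined. We may assume that $w$ is real. Put
\[
\rho:=h+\dist(\cdot,\partial S),\qquad E:=|w|_\Sigma^2+\int_S\frac{w^2}{\rho}.
\]
By Lemma~\ref{lem:hardy}, it suffices to show that
$\|Qw\|_{H^{1/2}(\Sigma)}^2\lesssim E$. On triangles that touch $\partial S$ we have
$\rho\le2\mathsf h$, and on the others $\chi=1$. Therefore
\begin{equation}\label{eq:chi}
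|\nabla\chi|\lesssim1/\rho\ \text{ on }\Sigma,\qquad
(1-\chi)^2/\mathsf h\le2/\rho\ \text{ on }S .
\end{equation}

Let $m_k$ be the mean of $w$ over $\omega_k$. By Jensen's inequality and bounded
overlap,
\begin{equation}\label{eq:poincare}
\sum_k\frac1{h_k}\int_{\omega_k}(w-m_k)^2
\le\sum_k\frac1{h_k|\omega_k|}\int_{\omega_k}\int_{\omega_k}\big(w(\bx)-w(\by)\big)^2
\lesssim\sum_k|w|_{\omega_k}^2\lesssim E .
\end{equation}
We claim that the left-hand side remains $\lesssim E$ with $c_k$ in place of $m_k$.
By \eqref{eq:chi} and \eqref{eq:poincare}, the residual
\[
g:=w-\sum_km_k\varphi_k=(1-\chi)w+\sum_k\varphi_k\,(w-m_k)
\]
satisfies $\int_Sg^2/\mathsf h\lesssim E$. Set $e_k:=c_k-m_k$ and
$\mu:=\sum_kh_k^{-1}e_k\psi_k$, so that
$\int_S\mathsf h\mu^2\lesssim\sum_kh_ke_k^2$. By \eqref{eq:mesh} and the definition
of $Q$,
\[
\sum_kh_ke_k^2\lesssim\int_S\Big(Qw-\sum_km_k\varphi_k\Big)\mu=\int_Sg\mu
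\lesssim E^{1/2}\Big(\sum_kh_ke_k^2\Big)^{1/2}.
\]
Thus $\sum_kh_ke_k^2\lesssim E$. Since $|\omega_k|\simeq h_k^2$, this proves the
claim.

Finally, write
\[
Qw=\chi w-\sum_k\varphi_k\,(w-c_k).
\]
For each pair of points $\bx,\by$, only boundedly many terms of the sum are non-zero
at $\bx$ or $\by$. So the squared $H^{1/2}(\Sigma)$-norm of the sum is at most a
constant times the sum of the squared norms. Apply Lemma~\ref{lem:prod} to
$\eta=\chi$ with the weight $\rho$, and to $\eta=\varphi_k$ with the constant weight
$h_k$. This gives
\[
\|Qw\|_{H^{1/2}(\Sigma)}^2\lesssim
E+\sum_k\Big(|w|_{\omega_k}^2+\frac1{h_k}\int_{\omega_k}(w-c_k)^2\Big)\lesssim E .
\qedhere
\]
\end{proof}

\subsection{Coercivity of the blocks}

The last lemma is needed only for part (ii) of the theorems. For flat screens and
real wave numbers it goes back to Ha-Duong; see \cite{CWH}. The compactness argument
is familiar from the factorization method \cite[Chapter~1]{KG}. Let $\bb_0$ denote
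the form $\bb$ for $\kappa=0$. We use two classical facts
\cite[Sections~3.5 and~3.9]{SS}: $\bb_0(y,\bar y)$ is real and
$\simeq\nb{y}^2$, and the form $\bb-\bb_0$ is compact.

\begin{lemma}\label{lem:coer}
Let Assumption~\ref{ass:geo} hold, and let $\Re\kappa\ge0$ and $\Im\kappa\ge0$. For
either form $\bb$ there is $\gamma>0$, depending only on $\kappa$ and the geometry,
such that $|\bb(y,\bar y)|\ge\gamma\nb{y}^2$ for all $y$ in its domain
$\prod_l\Ht^{\mp1/2}(S_l)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:sign}
\bb(y,\bar y)\notin(-\infty,0]\qquad\text{for }y\ne0 .
\end{equation}
Suppose $y_l\ne0$. Let $U$ be its single layer potential if the blocks are
$\OV_{\kappa,l}$, and its double layer potential if they are $\OW_{\kappa,l}$. By the
jump relations $U\ne0$. By Green's formula on a large ball $B_R$, the number
\[
q_l:=\int_{B_R\setminus\overline{S_l}}\big(|\nabla U|^2-\kappa^2|U|^2\big)
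-\int_{\partial B_R}\overline U\,\partial_rU
\]
equals $\overline{\langle\OV_{\kappa,l}y_l,\bar y_l\rangle}$ in the first case and
$\langle\OW_{\kappa,l}y_l,\bar y_l\rangle$ in the second. Let $R\to\infty$, and recall
that $\R^3\setminus\overline{S_l}$ is connected.
\begin{itemize}
\item If $\Re\kappa=0$, then $U$ decays and the boundary term tends to zero, so
$q_l>0$.
\item If $\Re\kappa>0$ and $\Im\kappa>0$, then
$\Im q_l=-\Im(\kappa^2)\|U\|_{L^2(\R^3)}^2<0$.
\item If $\kappa>0$, then $\Im q_l=-\kappa\lim_{R\to\infty}\int_{\partial B_R}|U|^2$.
This is negative by Rellich's lemma and unique continuation.
\end{itemize}
Summing over $l$ proves \eqref{eq:sign}.

If the lemma were false, there would be a sequence with $\nb{y^n}=1$,
$\bb(y^n,\bar y^n)\to0$ and $y^n\rightharpoonup y$. By compactness,
\[
\bb_0(y^n,\bar y^n)\longrightarrow\beta:=(\bb_0-\bb)(y,\bar y).
\]
Since $\bb_0(y^n,\bar y^n)\simeq1$, we have $\beta>0$, and hence $y\ne0$. Weak lower
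semicontinuity gives $\bb_0(y,\bar y)\le\beta$. Thus
$\bb(y,\bar y)=\bb_0(y,\bar y)-\beta$ is real and non-positive, contradicting
\eqref{eq:sign}.
\end{proof}

\end{document}
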